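\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand\K{\mathbf K}
\newcommand\I{\mathbf I}
\newcommand\J{\mathbf J}
\newcommand\m{\mathbf m}
\newcommand\df{\mathbf d}
\newcommand\ch{\mathcal H}
\newcommand\A{\mathcal A}
\newcommand\N{\mathbb N}
\newcommand\ceil[1]{\lceil#1\rceil}
\newcommand\cd[1]{\langle#1\rangle}

\begin{document}
\title{Randomness Conservation over\\ Halting, Convergent, and Divergent Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Epstein's conservation inequality bounds the growth of the randomness deficiency of a string $x$, for a limit computable function and a semicomputable semi-measure, by the information $\I(x;\ch)$ that the halting sequence has about $x$. We sharpen it according to the behavior of the algorithm. If the output stabilizes on every input, $\I(x;\ch)$ can be replaced by a time-bounded version. The new bound is attained at every string up to a logarithmic term, and it is smaller by $n-O(\log n)$ at some string of every large length $n$. For partial recursive functions no halting information is needed, and we find the optimal inequality between the input and output deficiencies up to an additive constant. If the output may change forever, Epstein's inequality fails. We repair it and characterize the computable corrections that work. Finally, for stabilizing algorithms whose image distribution has $\ch$-decidable support, we characterize the oracles that can replace $\ch$. They include an incomplete enumerable set.
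\end{abstract}

\section{Introduction}

The deficiency of randomness $\df_p(x)=\ceil{-\log p(x)}-\K(x)$ counts the bits saved by describing $x$ optimally instead of coding it with the distribution $p$. A string is typical for $p$ when this number is small. A function $B$ carries $p$ to its image $Bp$, and a conservation inequality says that $B(x)$ is about as typical for $Bp$ as $x$ is for $p$.

For total recursive $B$ and computable measures $p$, the deficiency grows by at most a constant \cite{Levin84,Gacs}. Epstein \cite[Theorem 1]{Epstein} stated the following extension to limit computable $B$ and semicomputable semi-measures $p$:
\begin{equation}\label{old}
\df_{Bp}(B(x))<\df_p(x)+\I(x;\ch)+O_{B,p}(1).
\end{equation}
Here $\I(x;\ch)=\K(x)-\K(x|\ch)$, where $\ch$ is the halting sequence. The inequality says little about \emph{exotic} strings, those with large $\I(x;\ch)$. Epstein also gave examples that meet the bound with logarithmic precision.

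However, those examples do not determine the right error term, which depends on the kind of algorithm. We distinguish three kinds.

\medskip\noindent\textbf{Convergent algorithms.} Suppose the output stabilizes on every input. This is the case covered by the proof of (\ref{old}). Theorem~\ref{clock} gives
\[
\df_{Bp}(B(x))<\df_p(x)+\I_T(x;\ch)+O_{B,p}(1),
\]
where $\I_T$ counts only the information obtainable from $\ch$ within an $\ch$-recursive time bound $T$, depending on $B$ and $p$. This implies (\ref{old}). At some string of every large length $n$ it lowers the error from $n\pm O(\log n)$ to $O(\log n)$ (Theorem~\ref{gap}). For each $p$ and $T$, one algorithm attains the new bound at all strings, up to the logarithm of the bound (Theorem~\ref{clocktight}).

\medskip\noindent\textbf{Halting algorithms.} If $B$ is partial recursive, then for every natural number $a\ge\df_p(x)$,
\[
\df_{Bp}(B(x))<a+\K(a)+O_{B,p}(1).
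\]
So typical inputs have typical outputs, however exotic they are. This follows from an inequality that is optimal up to $O(1)$ at every value of the output deficiency (Theorems~\ref{free} and~\ref{exact}). It extends to all limit computable $B$, with an extra term measuring how likely the output is to be retracted.

\medskip\noindent\textbf{Divergent algorithms.} The definition in \cite{Epstein} allows the output to change forever on some inputs. In that generality (\ref{old}) is false (Theorem~\ref{counter}). What holds for all limit computable $B$ is
\[
\df_{Bp}(B(x))<a+\K(a|\ch)-\I(B(x);\ch)+O_{B,p}(1)
\]
for every natural number $a\ge\df_p(x)+\I(x;\ch)$ (Theorem~\ref{div}). In both the halting and the divergent case, a bound $a+f(a)+O_{B,p}(1)$ with recursive $f:\N\to\N$ is valid exactly when $\sum_a2^{-f(a)}<\infty$ (Theorem~\ref{series}).

\medskip
In addition, we ask whether a weaker oracle can take the place of $\ch$ in (\ref{old}). For convergent $B$ such that $\ch$ decides the support of $Bp$, the oracles that work are exactly those that trace $\ch$ (Theorem~\ref{trace}). One of them is an incomplete r.e.\ set that saves $n-O(\log n)$ bits at some string of every length $n$ (Theorem~\ref{incomplete}). All results concern finite strings.

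\section{Conventions}

Binary strings are identified with natural numbers in length-lexicographic order, with the empty string $\perp$ as $0$. The length of $x$ is $\|x\|$. The notation $\cd{\cdot}$ is an effective injective coding of tuples of integers by nonempty strings. Logarithms are binary, and $O(\log n)$ means $O(\log(|n|+2))$. Subscripts on $O$ list what the constant may depend on. We write $W_e$ for the $e$th r.e.\ subset of $\N$, and $\Phi_i^\alpha$ for the $i$th partial recursive function with oracle $\alpha$.

$\K$ is prefix complexity for a fixed universal machine $U$, and $\m(x)=2^{-\K(x)}$. The sequence $\ch$ encodes the domain of $U$. A \emph{semi-measure} is a function $p\ge0$ with $p(\perp)=0$ and $\sum_xp(x)\le1$. \emph{Semicomputable} means effectively approximable from below. For an oracle $\alpha$, put
\[
\I(x;\alpha)=\K(x)-\K(x|\alpha),\qquad
\df_p(x|\alpha)=\ceil{-\log p(x)}-\K(x|\alpha)=\df_p(x)+\I(x;\alpha).
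\]
Several lower bounds use the computable measure $\gamma(x)=2^{-x}$ on the numbers $x\ge1$.

We use Kraft's inequality and the following standard facts, which hold relative to every oracle \cite{LV}. The \emph{coding lemma} says that if $w(x|y)\ge0$ is semicomputable and $\sum_xw(x|y)$ is bounded, then $\K(x|y)<-\log w(x|y)+O_w(1)$. In particular $\df_p(x)>-O_p(1)$ for semicomputable $p$. Also
\[
\K(x,\K(x))=\K(x)\pm O(1),\qquad \K(x,y)=\K(x)+\K(y|x,\K(x))\pm O(1).
\]
If $p$ is a semicomputable semi-measure, then $\ch$ decides whether $p(x)>q$ for rational $q$, and it computes $\sum_xp(x)$. So $\ch$ can bound the tails of $p$. It therefore computes the $p$-mass of any $\ch$-decidable set, uniformly in a decision procedure.

An \emph{algorithm} is a total recursive function $b(x,s)$, the output displayed on input $x$ at step $s$. It computes the \emph{limit computable} function $B(x)=\lim_sb(x,s)$, with $B(x)={\perp}$ when there is no limit. We call $B$ \emph{convergent} if some algorithm for it has a limit, possibly $\perp$, on every input. Undefined values of partial functions are read as $\perp$. A partial recursive function is convergent: display $\perp$ until the computation halts.

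The convergent functions are the total $\ch$-recursive ones, and the limit computable functions are the partial $\ch$-recursive ones. Indeed, $\ch$ can search for a step after which $b(x,\cdot)$ is constant. Conversely, let $\ch_s$ be stage $s$ of an enumeration of $\ch$. Display $\Phi_i^{\ch_s}(x)$ if this computation halts within $s$ steps and $\ch_{s+1}$ agrees with $\ch_s$ on its queries. Otherwise display $s$. The display has a limit exactly when $\Phi_i^\ch(x)$ halts, and then the two agree.

The image of $p$ is $Bp(y)=\sum_{x:B(x)=y}p(x)$ for $y\ne{\perp}$. An input $x$ is \emph{proper} if $p(x)>0$ and $B(x)\ne{\perp}$. Conservation inequalities are asserted for all proper inputs. On other inputs (\ref{old}) is trivial, by the convention $\df_{Bp}(\perp)=0$ of \cite{Epstein}.

\section{Related Work}

The closest work is \cite{Epstein}, and the semi-measure $w$ in the proof of Theorem~\ref{clock} is Epstein's test multiplied by $\m$. Conservation inequalities go back to Levin \cite{Levin84} and are surveyed in \cite{Gacs}. For computable measures, \cite{BHS} treats layerwise computable maps. The difficulties caused by partial maps on infinite sequences are studied in \cite{BHPS}. Levin \cite{Levin12} proves conservation for enumerable semi-measures and operators using a different definition of rarity. Here the deficiency $\df_p$ of \cite{Epstein} is kept.

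The difference $\I-\I_T$ is a relativized form of computational depth \cite{Bennett,AFMV}, and Theorem~\ref{gap} uses the usual diagonal construction of deep strings. The truncation in Lemma~\ref{key} is the device from the Levin--G\'acs proof of symmetry of information \cite{Gacs74}. The lower bounds in Sections~\ref{sec:free} and~\ref{sec:div} release inputs of geometrically increasing weight until one is not compressed. Strategies of this kind appear in \cite{BS}. Logarithmic gaps between different definitions of deficiency are a related phenomenon \cite{Gacs,Novikov}.

Traceability was connected with randomness in \cite{TZ,KNS}. The oracles that trace $\ch$ were studied in \cite{BMN}. The covering argument in Theorem~\ref{trace} follows that literature; see \cite{BM} for formulations with summable functions. Incomplete r.e.\ sets that trace $\ch$ are known to arise from pseudo-jump inversion \cite{JS,Nies}. Theorem~\ref{incomplete} uses the same method and adds a nearly maximal complexity gap at every length.

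\section{Clocked Conservation}

A \emph{clock} is a total $\ch$-recursive function $T:\N\to\N$. For any function $T$, let $\K^T(x|\ch)$ be the least length of a program that prints $x$ within $T(x)$ steps with oracle $\ch$, or $\infty$ if there is none. Put
\[
\I_T(x;\ch)=\max\{0,\ \K(x)-\K^T(x|\ch)\}.
\]
This is nondecreasing in $T$, and $\I_T(x;\ch)<\I(x;\ch)+O(1)$.

We also define one error term that serves for all clocks. Let $D_n$ be the set of $i\le n$ such that $\Phi_i^\ch$ halts on all strings of length $n$. Let $\tau_n$ be the largest value $\Phi_i^\ch(x)$ with $i\in D_n$ and $\|x\|=n$, or $0$ if $D_n$ is empty. Put $\J(x)=\I_\tau(x;\ch)$, where $\tau(x)=\tau_{\|x\|}$. If $T=\Phi_i^\ch$ is a clock, then $\I_T(x;\ch)\le\J(x)$ whenever $\|x\|\ge i$.

Theorem~\ref{clock} rests on the observation that $\ch$ can compute the gain in deficiency, and so knows how short a program for $x$ to wait for. Theorem~\ref{gap} shows that the saving over (\ref{old}) can be almost the whole length of $x$. Theorem~\ref{clocktight} shows that the clocked bounds are tight at every string.

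\begin{thm}\label{clock}
For convergent $B$ and a semicomputable semi-measure $p$, there is a clock $T$ with
\[
\df_{Bp}(B(x))<\df_p(x)+\I_T(x;\ch)+O_{B,p}(1).
\]
Consequently $\df_{Bp}(B(x))<\df_p(x)+\J(x)+O_{B,p}(1)$.
\end{thm}
\begin{proof}
Let $w(x)=\m(B(x))\,p(x)/Bp(B(x))$ for proper $x$, and $w(x)=0$ otherwise. The set of proper inputs and the preimages under $B$ are uniformly $\ch$-decidable. So $Bp$ and $w$ are $\ch$-computable. Summing over each preimage gives $\sum_xw(x)\le\sum_y\m(y)\le1$. By the coding lemma there is an integer $c$ with $\K(x|\ch)<-\log w(x)+c$ for all proper $x$.

Given a proper $x$, use $\ch$ to search for an $\ch$-program for $x$ of length less than $-\log w(x)+c$. Let $T(x)$ be the running time of the first one found, and let $T(x)=0$ for improper $x$. Then $T$ is a clock, and
\[
\df_{Bp}(B(x))-\df_p(x)<\K(x)+\log w(x)+1<\K(x)-\K^T(x|\ch)+c+1.
\]
The second inequality of the theorem follows because $\I_T(x;\ch)\le\J(x)$ for all but finitely many $x$.
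\end{proof}

\begin{thm}\label{gap}
For every $n\ge1$ there is a string $z$ of length $n$ with $\J(z)=O(\log n)$ and $\I(z;\ch)=n\pm O(\log n)$.
\end{thm}
\begin{proof}
Let $z$ be the first string of length $n$ with $\K(z)\ge n-1$ and $\K^\tau(z|\ch)\ge n-1$. It exists because each condition excludes fewer than $2^{n-1}$ strings. Since $\K(z)<n+O(\log n)$, we have $\J(z)=O(\log n)$.

Given $n$ and the number $|D_n|\le n+1$, the oracle $\ch$ can enumerate $D_n$ to completion, compute $\tau_n$, and find $z$. Hence $\K(z|\ch)=O(\log n)$.
\end{proof}

\begin{thm}\label{clocktight}
For every clock $T$ and semicomputable semi-measure $p$, there is a convergent $B$ such that every $x$ with $p(x)>0$ is proper and satisfies
\[
\df_{Bp}(B(x))>a-\K(a)-O(1),\qquad\text{where }a=\df_p(x)+\I_T(x;\ch).
\]
\end{thm}
\begin{proof}
Put $k(x)=\min\{\K(x),\K^T(x|\ch)\}$. Then $\sum_x2^{-k(x)}\le2$ and $a=\ceil{-\log p(x)}-k(x)$. For $p(x)>0$, let $L(x)$ be the least integer with $p(x)>2^{-L(x)}$, and let $B(x)=\cd{L(x)-k(x)}$. Let $B(x)={\perp}$ if $p(x)=0$. This function is total $\ch$-recursive.

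If $B(x)=\cd j$, then $p(x)\le2^{1-L(x)}=2^{1-j-k(x)}$. Summing over such $x$ gives $Bp(\cd j)\le2^{2-j}$, so $\df_{Bp}(\cd j)>j-\K(j)-O(1)$. Finally, $L(x)-k(x)$ is $a$ or $a+1$.
\end{proof}

Take $p=\m$ on nonempty strings, so that $\df_p=0$. It follows that any error term $E(x)$ valid for all convergent $B$ and semicomputable $p$ is at least $\I_T(x;\ch)-O(\log\I_T(x;\ch))-O_{E,T}(1)$, for every clock $T$.

\section{Oracle-Free Conservation}\label{sec:free}

We now remove $\ch$ from the inequality. The value $Bp(y)$ is not computable, but a conservation proof needs it only up to a constant factor. That much is determined by $\K(y)$ and the output deficiency $d$, so the price is a description of $d$. For partial recursive $B$, the pair $y,\K(y)$ already lets us approximate $d$ from above. This suggests the quantity
\[
\kappa(d)=\max\{\K(e,d)-\K(e)\ :\ \min W_e=d\},\qquad d\in\N.
\]
The maximum exists, and $-O(1)<\kappa(d)<\K(d)+O(1)$. Put $\kappa(d)=0$ for $d<0$. Shifting an r.e.\ set up or down by one is an injective recursive operation on indices, so $\kappa(d+1)=\kappa(d)\pm O(1)$. Theorem~\ref{free} bounds the loss by $\kappa$, and Theorem~\ref{exact} shows that this bound is exact.

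\begin{lem}\label{key}
Let $p$ be a semicomputable semi-measure, $R$ an r.e.\ set of pairs, and $q(y)=\sum_{x:(x,y)\in R}p(x)$. For $(x,y)\in R$ with $p(x)>0$, the number $d=\ceil{-\log q(y)}-\K(y)$ satisfies
\begin{enumerate}
\item[(i)] $d-\kappa(d)<\df_p(x)+O_{R,p}(1)$;
\item[(ii)] $d<a+\K(a)+O_{R,p}(1)$ for every natural number $a\ge\df_p(x)$.
\end{enumerate}
The same holds with all notions relativized to an oracle.
\end{lem}
\begin{proof}
Both claims are immediate for $d<0$, so assume $d\ge0$.

(i) Choose an injective recursive function $e(y,k)$ with
\[
W_{e(y,k)}=\{i\in\N:q(y)>2^{-k-i}\}.
\]
Take $k=\K(y)$, $e=e(y,k)$, and $j=k+d$. Since $2^{-j}\le q(y)<2^{1-j}$, the number $i=\min W_e$ is $d$ or $d+1$. Also $\K(e)<\K(y,\K(y))+O(1)<k+O(1)$. The pair $(e,i)$ and one more bit determine $(y,j)$. Therefore
\[
\K(y,j)<\K(e,i)+O(1)\le\K(e)+\kappa(i)+O(1)<k+\kappa(d)+O(1).
\]
Given any pair $(y,j)$, enumerate from below the function equal to $2^{j-1}p(u)$ when $(u,y)\in R$ and to $0$ otherwise. Stop before its total mass would exceed $1$. For our pair the total is $2^{j-1}q(y)<1$, so the enumeration is never stopped. The coding lemma gives
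\[
\K(x|y,j)<-\log p(x)-j+O(1).
\]
Adding the two estimates yields $\K(x)<-\log p(x)-d+\kappa(d)+O(1)$.

(ii) Let $t=d-a-\K(a)$ and suppose $t>0$. The number $d$ is computable from $(a,\K(a))$ and $t$, so $\K(d)<\K(a)+\K(t)+O(1)$. By (i), $d<a+\K(d)+O(1)$. Thus $t<\K(t)+O(1)$, which bounds $t$ by a constant.

Every step of the proof relativizes.
\end{proof}

Let $b$ be an algorithm for $B$. Let $q(y)$ be the $p$-mass of the inputs on which $b$ displays $y$ at some step. For $Bp(y)>0$, the \emph{retraction} of $y$ is
\[
r(y)=\ceil{-\log Bp(y)}-\ceil{-\log q(y)}\ge0.
\]
Up to a factor of $2$, the number $2^{-r(y)}$ is the probability that $y$ is the final output, given that it is ever displayed. For the halting algorithm of a partial recursive function, $r=0$.

\begin{thm}\label{free}
Let $B$ be limit computable by an algorithm $b$, and let $p$ be a semicomputable semi-measure. Then $d=\df_{Bp}(B(x))-r(B(x))$ satisfies
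\[
d-\kappa(d)<\df_p(x)+O_{b,p}(1).
\]
For every natural number $a\ge\df_p(x)$,
\[
\df_{Bp}(B(x))<a+\K(a)+r(B(x))+O_{b,p}(1).
\]
For partial recursive $B$, both inequalities hold with $r=0$.
\end{thm}
\begin{proof}
Apply Lemma~\ref{key} to $R=\{(x,y):\exists s\ b(x,s)=y\}$ and $y=B(x)$.
\end{proof}

The term $r$ is needed in full, as a variant of the example in \cite{Epstein} shows. Give each string of length $n\ge1$ the mass $2^{-n-\K(n)}$. On such a string, display $\cd n$ while it appears to be the first string of maximal complexity of its length, and display $\perp$ otherwise. The true such string $x$ has $\K(x)=n+\K(n)\pm O(1)$ \cite{LV}. So $\df_p(x)=O(1)$ and $\df_{Bp}(\cd n)=n\pm O(1)$, while $r(\cd n)\le n$.

\begin{thm}\label{exact}
There are a partial recursive $B$ and a semicomputable semi-measure $p$ such that for every $d\in\N$, some proper $x$ has
\[
\df_{Bp}(B(x))=d\pm O(1),\qquad \df_p(x)=d-\kappa(d)\pm O(1).
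\]
Moreover $\sum_{d\in\N}2^{-\kappa(d)}<\infty$, so $\kappa(d)\ge\log d$ infinitely often.
\end{thm}
\begin{proof}
Let $p(\cd{e,i})=2^{-\K(e)-i-1}$ for $e,i\in\N$, with $p=0$ elsewhere. Let $B(\cd{e,i})=\cd e$ if $i\in W_e$, and leave $B$ undefined otherwise. Given $d$, take an $e$ attaining the maximum in $\kappa(d)$, and put $x=\cd{e,d}$. Then
\[
2^{-\K(e)-d-1}\le Bp(\cd e)\le2^{-\K(e)-d},
\]
which gives the first equation. The second follows from $\df_p(x)=\K(e)+d+1-\K(e,d)$.

For the series, let $\rho=(\rho_0,\dots,\rho_t)$ be any tuple of integers. Choose an injective recursive function $e(\rho,k)$ with
\[
W_{e(\rho,k)}=\{i\le t:\ \K(j|\rho,k)<\rho_j\text{ for all $j$ with }i<j\le t\}.
\]
Suppose $\sum_j2^{-\rho_j}>1$, and take $k=\K(\rho)$ and $e=e(\rho,k)$. By Kraft's inequality, some $j\le t$ has $\K(j|\rho,k)\ge\rho_j$. The largest such $j$ is $d=\min W_e$. Hence
\[
\K(e,d)>\K(\rho,d)-O(1)>\K(\rho)+\rho_d-O(1)>\K(e)+\rho_d-O(1).
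\]
So $\kappa(d)\ge\rho_d-c$ for some $d\le t$, where the integer $c$ does not depend on $\rho$. This is impossible for the tuple $\rho_j=\kappa(j)+c+1$. Therefore $\sum_{j\le t}2^{-\kappa(j)}\le2^{c+1}$ for every $t$.
\end{proof}

The function $\kappa$ can be far smaller than $\K$. Let $d=\lfloor2^n\Omega\rfloor$, where $\Omega$ is Chaitin's halting probability, so that $\K(d)>n-O(\log n)$. From $n$ we approximate $d$ from below, and from any $e$ with $\min W_e=d$ we approximate it from above. The two approximations meet, so $\kappa(d)<\K(n)+O(1)$.

\section{Divergent Conservation}\label{sec:div}

When the output can change forever, $Bp$ is in general only $\ch$-semicomputable. The proof of (\ref{old}) divides by $Bp$ and treats the quotient as $\ch$-computable. Theorem~\ref{counter} shows that the inequality itself fails. The inputs in the counterexample are very atypical, and Theorem~\ref{div} shows that Epstein's qualitative conclusion survives: a typical, non-exotic input has a typical output. Theorem~\ref{series} determines the size of the correction.

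\begin{thm}\label{counter}
There is a limit computable $B$ such that for every $n\ge1$, some proper $x$ of length $n$ has $\I(x;\ch)=O(\log n)$ and
\[
\df_{B\gamma}(B(x))>\df_\gamma(x)+n-O(\log n).
\]
\end{thm}
\begin{proof}
For $u$ of length $n\ge1$, let $B(u)=\cd n$ if every $v>u$ of length $n$ has $\K(v|\ch)<n$. Leave $B$ undefined otherwise. The condition is r.e.\ in $\ch$, so $B$ is limit computable.

Let $x$ be the largest string of length $n$ with $\K(x|\ch)\ge n$, which exists by counting. Then $\K(x)=n\pm O(\log n)$ and $\I(x;\ch)=O(\log n)$. The string $x$ is the least preimage of $\cd n$, so $B\gamma(\cd n)\le2^{1-x}$. Hence $\df_{B\gamma}(\cd n)\ge x-O(\log n)$, whereas $\df_\gamma(x)=x-\K(x)$.
\end{proof}

\begin{thm}\label{div}
Let $B$ be limit computable, and let $p$ be a semi-measure that is semicomputable, or merely $\ch$-semicomputable. For every natural number $a\ge\df_p(x)+\I(x;\ch)$,
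\[
\df_{Bp}(B(x))<a+\K(a|\ch)-\I(B(x);\ch)+O_{B,p}(1).
\]
\end{thm}
\begin{proof}
The set $R=\{(x,y):B(x)=y\ne{\perp}\}$ is r.e.\ in $\ch$, and $a\ge\df_p(x|\ch)$. Lemma~\ref{key}(ii), relative to $\ch$, gives $\df_{Bp}(B(x)|\ch)<a+\K(a|\ch)+O_{B,p}(1)$. The left side equals $\df_{Bp}(B(x))+\I(B(x);\ch)$.
\end{proof}

In the next theorem, the empty oracle gives the halting case and $\alpha=\ch$ gives the divergent case.

\begin{thm}\label{series}
Let $\alpha$ be an oracle, and let $f:\N\to\N$ be effectively approximable from above relative to $\alpha$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\sum_a2^{-f(a)}<\infty$.
\item[(ii)] For every partial $\alpha$-recursive $B$ and semicomputable semi-measure $p$ there is a $c$ such that $\df_{Bp}(B(x))<a+f(a)+c$ for all proper $x$ and all natural numbers $a\ge\df_p(x|\alpha)$.
\item[(iii)] Statement (ii) holds for the single measure $p=\gamma$.
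\end{enumerate}
\end{thm}
\begin{proof}
Assume (i). The coding lemma gives $\K(a|\alpha)<f(a)+O(1)$. Apply Lemma~\ref{key}(ii), relative to $\alpha$, to the graph of $B$. Since $\I(B(x);\alpha)>-O(1)$, this gives (ii). Clearly (ii) implies (iii).

Now suppose the series diverges. Using $\alpha$, find successively for $n=1,2,\dots$ a finite set $G_n\subset\N$ and integers $f_n(a)\ge f(a)$, for $a\in G_n$, such that
\[
\sum_{a\in G_n}2^{-f_n(a)}>2^n.
\]
Put $X_n=\{a+f_n(a)+n:a\in G_n\}$. Every tail of the series diverges, so we can require $\min G_{n+1}>\max X_n$. The sets $X_n$ are then disjoint.

For $x\in X_n$, let $a(x)$ be the largest $a\in G_n$ with $a+f_n(a)+n=x$. Each solution $a$ of this equation has $2^{-f_n(a)}=2^{n+a-x}$. Together the solutions contribute at most $2^{n+1+a(x)-x}$ to the sum above. Thus
\[
\sum_{x\in X_n}2^{1+a(x)-x}>1.
\]
By Kraft's inequality, some $x\in X_n$ has $\K(x|\alpha)\ge x-a(x)$. Call such an $x$ \emph{good}. It satisfies $\df_\gamma(x|\alpha)\le a(x)$.

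Let $B(u)=\cd n$ if $u\in X_n$ and no larger element of $X_n$ is good, and leave $B$ undefined otherwise. Failure to be good is r.e.\ in $\alpha$, so $B$ is partial $\alpha$-recursive. The least preimage of $\cd n$ is the largest good $x\in X_n$. So $B\gamma(\cd n)\le2^{1-x}$, and with $a=a(x)$,
\[
\df_{B\gamma}(B(x))\ge x-1-\K(\cd n)\ge a+f(a)+n-O(\log n).
\]
Since $n$ is arbitrary, (iii) fails.
\end{proof}

\section{Conservation with Weaker Oracles}

Call a pair $(B,p)$ \emph{regular} if $B$ is convergent, $p$ is a semicomputable semi-measure, and $\{y:Bp(y)>0\}$ is $\ch$-decidable. The last condition is automatic when $B$ is partial recursive. It is also automatic when a nonempty output gives a recursive bound on the length of the input, as for length-preserving $B$.

An oracle $\alpha$ \emph{traces} $\ch$ if there is a recursive function $h\ge1$ with the following property. For every total $\ch$-recursive $f$ there are sets $S_n$, uniformly r.e.\ in $\alpha$, such that $|S_n|\le h(n)$ for all $n$, and $f(n)\in S_n$ for all large $n$. Theorem~\ref{trace} shows that this is exactly the power needed to bound the gain of regular pairs. Theorem~\ref{incomplete} builds such an oracle that has very little information about some exotic strings.

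\begin{thm}\label{trace}
An oracle $\alpha$ traces $\ch$ if and only if every regular pair satisfies
\begin{equation}\label{weak}
\df_{Bp}(B(x))<\df_p(x)+\I(x;\alpha)+O_{B,p,\alpha}(1).
\end{equation}
\end{thm}
\begin{proof}
Suppose $\alpha$ traces $\ch$ with bound $h$. For a regular pair, take the $\ch$-computable $w$ from the proof of Theorem~\ref{clock}. Its total mass is $\sum_{y:Bp(y)>0}\m(y)$, which is $\ch$-computable by regularity. So $\ch$ computes finitely supported rational functions $0\le v_0\le v_1\le\dots\le w$ with
\[
\sum_x(w(x)-v_n(x))\le2^{-n}/h(n).
\]
Let $f(n)$ be the code of $v_{n+1}-v_n$. Take sets $S_n$ as in the definition, with $f(n)\in S_n$ for $n\ge n_0$.

For each $n$, keep the elements of $S_n$ that code nonnegative finitely supported rational functions of mass at most $2^{-n}/h(n)$. Let $u$ be the sum of all the functions kept, over all $n$. Then $u$ is $\alpha$-semicomputable, its mass is at most $2$, and $w\le v_{n_0}+u$. By the coding lemma, $\log w(x)<-\K(x|\alpha)+O(1)$. Since $\df_{Bp}(B(x))-\df_p(x)<\K(x)+\log w(x)+1$, inequality (\ref{weak}) follows.

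Conversely, assume (\ref{weak}) for all regular pairs, and let $f$ be total $\ch$-recursive. Put $B(\cd{n,f(n)})=\cd n$, with $B={\perp}$ elsewhere. The pair $(B,\gamma)$ is regular. At $x=\cd{n,f(n)}$ the deficiency grows by exactly $\K(x)-\K(\cd n)$, so (\ref{weak}) gives $\K(x|\alpha)<\K(n)+O_{f,\alpha}(1)$. Hence $S_n=\{v:\K(\cd{n,v}|\alpha)\le n\}$ contains $f(n)$ for all large $n$. These sets are uniformly r.e.\ in $\alpha$, and $|S_n|\le2^n$.
\end{proof}

We use the pseudo-jump inversion theorem of Jockusch and Shore \cite{JS}: if a fixed procedure enumerates a set $V^X$ from each oracle $X$, then some r.e.\ set $\A$ satisfies $\A\oplus V^\A\equiv_T\ch$.

\begin{thm}\label{incomplete}
There is a Turing incomplete r.e.\ set $\A$ such that every regular pair satisfies
\[
\df_{Bp}(B(x))<\df_p(x)+\I(x;\A)+O_{B,p}(1).
\]
For all $x$, $\I(x;\A)<\I(x;\ch)+O(1)$. For every $n\ge1$, some $z_n$ of length $n$ has $\I(z_n;\A)=O(\log n)$ and $\I(z_n;\ch)=n\pm O(\log n)$.
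\end{thm}
\begin{proof}
Given an oracle $X$, we enumerate a set $V=V^X$. Let $V_s$ be the part enumerated before stage $s$, and let $Y=X\oplus V$.

\emph{Construction.} Enumerate the halting $X$-programs, at most one per stage. The \emph{candidate} of length $n$ is the first string of that length for which no program shorter than $n$ has appeared. It changes fewer than $2^n$ times, and its final value $z_n$ has $\K(z_n|X)\ge n$. At most one candidate changes at each stage.

A computation $\Phi_i^{X\oplus V_s}(j)$ with $i\le j$ has \emph{level} $j$. It is \emph{alive} at stage $s$ if it halts within $s$ steps. Its \emph{use} is the largest position of $V_s$ that it queries, or $0$ if there is none. When the candidate of length $n$ changes at stage $s$, the number $n$ \emph{acts}. It puts into $V$ the least element of $C_n=\{\cd{n,t}:t\in\N\}$ that is outside $V_s$ and exceeds the uses of all alive computations of level below $n$.

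\emph{Tracing.} Let $S_j$ be the set of values of level $j$ computations that are ever alive. These sets are uniformly r.e.\ in $X$. An alive computation of level $j$ is preserved until some $n\le j$ acts, and there are fewer than $2^{j+1}$ such actions. So $|S_j|\le(j+1)2^{j+1}$. If $\Phi_i^Y$ is total and $j\ge i$, the true computation on input $j$ is alive at all large stages. Hence $\Phi_i^Y(j)\in S_j$.

\emph{Describing $z_n$.} Let $c_n\le n^2$ be the number of pairs $i\le j<n$ for which $\Phi_i^Y(j)$ halts. From $n$, $c_n$, and $Y$, find all these computations and a bound $u$ on their uses. Compute $v$ so that each $C_k$ with $k\le n$ has at least $2^n$ elements in $(u,v]$.

Consider the last action taken by any of the numbers $1,\dots,n$, if there is one, and say it is taken by $k$. The computations of level below $k$ that are alive at that stage are preserved by this action and by all later ones. They are therefore true $Y$-computations, and their uses are at most $u$. Since $k$ acts fewer than $2^n$ times, this last action enumerates a number at most $v$.

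Use $Y$ to find a stage $s$ with $V_s\cap[0,v]=V\cap[0,v]$. By the previous paragraph, no number up to $n$ acts at stage $s$ or later. So the candidate of length $n$ at stage $s$ is $z_n$. Thus $\K(z_n|Y)<\K(n,c_n)+O(1)=O(\log n)$.

\emph{Inversion.} Take an r.e.\ set $X=\A$ with $Y\equiv_T\ch$. Then $\A$ traces $\ch$, and Theorem~\ref{trace} gives the conservation inequality. Since $\A\le_T\ch$, we have $\I(x;\A)<\I(x;\ch)+O(1)$. The bounds $\K(z_n|\A)\ge n$ and $\K(z_n|\ch)=O(\log n)$ give the claims about $z_n$. They also show that $\A$ does not compute $\ch$.
\end{proof}

The support condition cannot be dropped from Theorem~\ref{incomplete}. Let $B(\cd{q,s,z})=\cd q$ if the program $q$, with oracle $\ch$, prints $z$ in exactly $s$ steps, and let $B={\perp}$ elsewhere. This function is convergent, and each nonempty output has one preimage. If (\ref{weak}) holds for $(B,\gamma)$, then taking $q$ to be a shortest $\ch$-program for $z$ gives
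\[
\K(z|\alpha)<\K(q)+O(1)<\K(z|\ch)+O(\log\K(z|\ch)).
\]
So over all convergent algorithms, a change of oracle saves at most logarithmically many bits. The clocks of Theorem~\ref{clock} give a linear saving for that whole class.

\end{document}
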